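# On Exact Sampling up to Isomorphism in Two-Variable Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Pu, Wang and Kuželka proved that a weighted random model of a fixed $\mathbf{FO}^2$ sentence can be drawn exactly in time polynomial in the domain size. Their sampler, like its successors, treats isomorphic models as different. We prove that exact sampling remains tractable when isomorphic models are identified. For every $\mathbf{FO}^2$ sentence, an isomorphism class of models can be drawn with probability exactly proportional to its weight, in expected polynomial time. The input may constrain the sizes of unary predicates and may name any set of elements, which isomorphisms must then fix. Naming all elements gives back the labeled theorem. The result extends to counting quantifiers whenever a graph determined by them has a 2-core of bounded degree on the unnamed elements.

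## 1 Introduction

Fix a first-order sentence $\Gamma$ and weights for its predicates. Weighted first-order model sampling asks for a random model of $\Gamma$ over a given finite domain, with probability proportional to its weight. Wang, Pu, Wang and Kuželka [1] solved this problem in time polynomial in the domain size for every sentence of the two-variable fragment $\mathbf{FO}^2$.

Their models are *labeled*: a structure is counted once for each of its distinct copies on the domain. In combinatorial generation one often wants each isomorphism class to count once. The two distributions can be far apart. For one unconstrained unary predicate on $n$ elements, the empty interpretation has probability $2^{-n}$ in the first and $1/(n+1)$ in the second. Correcting a labeled sampler by rejection can therefore take exponential time.

The classical tool for unlabeled sampling is Burnside's lemma, a sum over all permutations of the domain. It is effective when the identity dominates the sum, as it does for graphs. For two-variable sentences this need not happen. A typical model may be rigid, highly symmetric, or rigid on one part and symmetric on another.

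### 1.1 Our Contribution

We study a problem that contains both the labeled and the unlabeled one. The input names a set $N$ of elements, and two models are identified if they are isomorphic by a map fixing $N$ pointwise.

- **All of $\mathbf{FO}^2$** (Theorem 1). Every weighted $\mathbf{FO}^2$ sentence has an exact sampler running in expected polynomial time, for every $N$ and under arbitrary cardinality constraints on unary predicates. The main theorem of [1] is the case in which all elements are named.
- **Counting quantifiers** (Theorem 2). The same holds for $\mathbf C^2$ under a degree condition on the unnamed elements. This covers labeled sampling for all of $\mathbf C^2$. It also covers unlabeled sampling for $\mathbf{FO}^2$ with one functionality constraint, or with any number of two-sided degree constraints.
- **Approximate counting** (Corollary 2). In these cases the total weight of the classes has a deterministic fully polynomial approximation scheme.

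The proof assigns to each model a canonical set of elements, its *backbone*. The part of Burnside's sum in which $s$ backbone elements move can be computed exactly in time $2^{O(s)}n^{O(1)}$, however many other elements move. Once $s$ exceeds a constant multiple of $\log n$, this part is at most a $2^{O(s)}s^{-s/6}$ fraction of the sum. Expensive parts are thus needed so rarely that the expected time is polynomial.

We do not settle unlabeled sampling for all of $\mathbf C^2$, and we do not treat cardinality constraints on binary predicates.

### 1.2 Related Work

Lifted sampling began with universal two-variable sentences [2]. It was extended to $\mathbf{FO}^2$ in [1] and to $\mathbf C^2$ with cardinality constraints in [3]. Zou et al. [4] recently reduced the cost per sample for $\mathbf C^2$ to $O(n^2)$ arithmetic operations after polynomial preprocessing. All these results concern labeled models. Kuželka [5] studies unlabeled first-order model counting, and Holtzen et al. [6] sample orbits for lifted inference with a Markov chain. We know of no earlier polynomial-time sampler for the isomorphism classes of an arbitrary $\mathbf{FO}^2$ sentence.

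Exact unlabeled samplers are known for particular families. Dixon and Wilf [7] introduced sampling through Burnside's lemma. Wormald [8] combined it with rejection to sample graphs and regular graphs of fixed degree. Goldberg and Jerrum [9] treated connected multigraphs of bounded degree, and Hébert-Johnson and Lokshtanov [10] treated chordal graphs. The recent paper [11] samples connected graphs of bounded degree using tables computed in quasipolynomial time.

We borrow several ideas from this literature. The rejection scheme is Wormald's, and pairing it with an algorithm exponential in the number of moved points follows [10]. Separating a nearly rigid kernel from attached trees and paths follows [9]. Lemma 3 is a switching argument in the style of McKay [12], and Lemma 4 adapts the rigidity estimates for regular graphs [13]. Lemma 7 extends the domain recursion of [1] from elements to cycles. The new steps are the backbone and the two estimates for it, which hold for all 1-type cardinalities and allow dense, sparse and symmetric parts to constrain one another.

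## 2 Preliminaries

### 2.1 Sampling up to Isomorphism

Predicates have arity at most two, equality is allowed, and there are no constants or function symbols. The logic $\mathbf C^2$ extends $\mathbf{FO}^2$ by the quantifiers $\exists_{\ge k}$, $\exists_{\le k}$ and $\exists_{=k}$.

A weighting $(w,\bar w)$ gives each predicate two nonnegative rationals. The weight $W$ of a set of ground literals is the product of $w(P)$ over its positive $P$-literals and $\bar w(P)$ over its negative ones. A *unary cardinality constraint* $\Upsilon$ is a Boolean combination of comparisons $|P|\bowtie q$ with $P$ unary.

**Definition 1.** Fix $\Gamma$ and $(w,\bar w)$. An input consists of a domain $\Delta$ of size $n$, a set $N\subseteq\Delta$ and a unary cardinality constraint $\Upsilon$. Elements of $N$ are *named* and the others are *anonymous*. A *class* is an orbit of models of $\Gamma\land\Upsilon$ over $\Delta$ under the permutations fixing $N$ pointwise. The members of a class $O$ share one weight $W(O)$. Let $Z=\sum_O W(O)$.

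A *sampler up to isomorphism* reports that $Z=0$ if this is so. Otherwise it outputs a model that lies in each class $O$ with probability $W(O)/Z$. It is *lifted* if it uses fair random bits and runs in expected time polynomial in $n$ and the length of $\Upsilon$.

### 2.2 Types and Tables

The *1-type* of an element $u$ lists the truth values of all atoms $P(u)$ and $R(u,u)$. The *2-table* of a pair $(u,v)$ of distinct elements lists those of all atoms $R(u,v)$ and $R(v,u)$. Together with the nullary predicates, they determine a structure.

### 2.3 The Counting Graph

Write a $\mathbf C^2$ sentence using only Boolean connectives and quantifiers $\exists_{\ge k}$ with $k\ge1$. Thus $\exists$ is $\exists_{\ge1}$, $\forall$ is $\neg\exists\neg$, $\exists_{\le k}$ is $\neg\exists_{\ge k+1}$, and $\exists_{=k}$ is the conjunction of its two bounds.

The *counting graph* of a model is the following simple graph on $\Delta$. Consider each subformula $\exists_{\ge k}y:\varphi(x,y)$ in which $x$ is free, and each element $u$ at which it is false. Join $u$ to every $v\neq u$ satisfying $\varphi(u,v)$. Do the same with the variables exchanged. For an $\mathbf{FO}^2$ sentence $k$ is always $1$, so there are no edges.

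The *core* (or 2-core) of a graph is what remains after repeatedly deleting vertices of degree at most one. It is an induced subgraph and contains every subgraph of minimum degree at least two.

**Definition 2.** An input is *$d$-thin* if, in every model of $\Gamma\land\Upsilon$ over $\Delta$, the counting graph restricted to $\Delta\setminus N$ has a core of maximum degree at most $d$.

### 2.4 Notations

We assume $n\ge2$ and $d\ge3$, and set $0^0=1$. The letter $C$ denotes a constant that may change from line to line. All constants depend only on $\Gamma$, the weights and $d$. We write $[z^k]f$ for a coefficient of a power series $f$.

## 3 Sampling Algorithm for $\mathbf{FO}^2$

We develop the algorithm for $d$-thin inputs of a $\mathbf C^2$ sentence, so that Section 4 can reuse it. For $\mathbf{FO}^2$ every input is thin, and Lemmas 3 and 4 are trivial. We start with a variant of Scott's normal form.

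**Lemma 1.** *It suffices to consider sentences that are conjunctions of axioms*
$$\forall x:\ A_i(x)\Leftrightarrow\exists_{\ge k_i}y:\varphi_i(x,y),\qquad i=1,\dots,m, \tag{1}$$
*with $\varphi_i$ quantifier-free, and of a condition that depends only on the nullary predicates and the number of elements of each 1-type. The reduction preserves the counting graph.*

*Proof.* Replace quantified subformulas, innermost first, by fresh predicates with both weights equal to $1$. A subformula with a free variable gets a unary predicate and an axiom (1). A closed subformula gets a nullary predicate, whose required value is determined by the 1-type counts and the earlier nullary predicates.

Every model has exactly one expansion. Taking expansions preserves weights and counting graphs and commutes with permutations of $\Delta$. It therefore gives a weight-preserving bijection on classes. ∎

### 3.1 An Intuitive Example

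Consider bipartite graphs without isolated vertices, with sides $P$ and $\neg P$, and with no named elements.

If $|P|=2$, a class is determined by how many vertices outside $P$ have each of the three possible neighborhoods, up to exchanging the two vertices of $P$. There are $\Theta(n^2)$ classes, and every model has a huge automorphism group. If $|P|=n/2$, almost all models are rigid.

In the first case we take $P$ as the backbone. The other vertices interact with each other in a forced way, so their permutations can be summed exactly. In the second case the backbone is the whole domain, and moving a vertex is costly because it makes many otherwise free pairs agree. In both cases a typical automorphism moves few *backbone* elements.

### 3.2 A More General Sampling Problem

An *instance* $I$ specifies the nullary predicates and the numbers of named and of anonymous elements of each 1-type. There are polynomially many instances. We keep those that satisfy $\Upsilon$ and the condition of Lemma 1.

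For each instance, fix one assignment of 1-types with the specified numbers. A *cell* is a nonempty set consisting of all named elements, or all anonymous elements, of one 1-type. There are at most $p$ cells, for a constant $p$. Let $\mathcal G$ be the product of the symmetric groups of the anonymous cells.

Let $\alpha_I$ be the weight of the nullary literals and ground 1-types, multiplied by the number of assignments of 1-types to $N$ with the specified numbers. We discard $I$ if $\alpha_I=0$. Until Section 3.4.3 we fix an instance.

The *color* of a pair $(u,v)$ consists of its 2-table and the cells of $u$ and $v$. If it is $c$, then $(v,u)$ has the reverse color $\bar c$. We admit only colors whose 2-table has positive weight $W(c)$. A *model* now means a coloring of the pairs that satisfies (1), and its weight is the product over unordered pairs. The task is to sample a $\mathcal G$-orbit of models in proportion to its weight.

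Let $\deg_c(u)$ be the number of $v$ such that $(u,v)$ has color $c$. Whether (1) holds at $u$ depends only on the cell of $u$ and on these degrees truncated at $K=\max(3,k_1,\dots,k_m)$.

A color is *tight* if, for some $i$, it or its reverse satisfies $\neg A_i(x)\land\varphi_i(x,y)$. Otherwise it is *free*. The pairs with tight colors are exactly the edges of the counting graph, and we call them *edges*. Let $F_{ab}$ be the set of free colors from cell $a$ to cell $b$, and let $D=1+\sum_i k_i$.

**Lemma 2.** *In any model, each element can mark at most $D$ pairs containing it so that the following holds. Every edge is marked, and giving unmarked pairs arbitrary free colors between their cells yields a model.*

*Proof.* If $A_i(u)$ is false, let $u$ mark all pairs with $\varphi_i(u,v)$. If it is true, let $u$ mark at most $k_i$ pairs that suffice to witness it. The recoloring keeps these witnesses, and a free color creates no witness for a false $A_i$. ∎

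### 3.3 Partitioning the Domain

Put $\lambda=A\lceil\log_2n\rceil$, where the constant integer $A\ge12D$ is chosen in Lemma 5. A cell is *small* if it has at most $\lambda$ elements, and *large* otherwise.

By Lemma 2, every model has an unmarked pair between any large cells $a$ and $b$, also when $a=b$. We may therefore discard the instance if $F_{ab}=\emptyset$ for some large $a,b$.

A large cell $a$ is *flexible* if $|F_{ab}|\ge2$ for some large cell $b$. Then $b$ is flexible too. A cell is *inert* if it is large, anonymous and not flexible. Between inert cells $a$ and $b$ there is exactly one free color $f_{ab}$.

Let $V_0$ be the union of the inert cells. For a model $\mu$, let $G_0$ be its counting graph restricted to $V_0$. By thinness, the core of $G_0$ has maximum degree at most $d$. A *branch vertex* is a vertex of degree at least three in this core.

**Definition 3.** The *backbone* $B(\mu)$ consists of $\Delta\setminus V_0$ and the branch vertices. All other elements are *loose*.

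For a $\mathcal G$-orbit $O$ of models, define
$$Z_s(O)=\frac{W(O)}{|\mathcal G|}\,\bigl|\{(g,\mu)\in\mathcal G\times O:\ g\mu=\mu,\ g\text{ moves exactly }s\text{ elements of }B(\mu)\}\bigr|,$$
and let $Z_s=\sum_OZ_s(O)$. The orbit-stabilizer theorem gives
$$\sum_s Z_s(O)=W(O). \tag{2}$$

### 3.4 The Sampling Algorithm

We first bound $Z_s$, then compute it, and finally assemble the sampler.

#### 3.4.1 Automorphisms Move Few Backbone Elements

A *thread* is a path in the core of $G_0$, possibly closed, whose ends are branch vertices and whose inner vertices are not. A *dart* at a branch vertex $u$ is a core edge directed away from $u$. Each dart starts a thread.

The *kind* of a dart is $\kappa=(c,c')$, where $c$ is its color and $c'$ is the color of the dart at the other end of the thread. That other dart has kind $\bar\kappa=(c',c)$. If the thread ends at $x$, its *link* is the unordered pair $\{(u,\kappa),(x,\bar\kappa)\}$. The *kernel* is the multiset of the links of all threads.

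The *sort* of a branch vertex consists of its cell and its number of darts of each kind. There are at most $T$ sorts, for a constant $T$. The *frame* of a model is its set of branch vertices together with their sorts.

Fix the frame of some model. It determines the backbone $B$ and the number $M_\kappa=M_{\bar\kappa}$ of threads having a dart of kind $\kappa$. We consider only kinds with $M_\kappa\ge1$. Let $\mathcal H\le\mathcal G$ be the pointwise stabilizer of $B$. Let $\Omega$ be the set of $\mathcal H$-orbits of models with this frame. Let $W(\Omega)$ be the sum of their weights, and let $\mathbb P$ be the distribution on $\Omega$ proportional to weight. The kernel is constant on each $\omega\in\Omega$.

Any automorphism in $\mathcal G$ of such a model factors uniquely as $\sigma h$. Here $h\in\mathcal H$, while $\sigma\in\mathcal G$ preserves the frame and moves only elements of $B$. Since $\sigma$ commutes with $\mathcal H$, it acts on $\Omega$.

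If $\sigma\omega=\omega$, each $\mu\in\omega$ is fixed by $\sigma h$ for exactly $|\mathcal H|/|\omega|$ choices of $h$. Otherwise there is no such $h$. The contribution of the frame to $Z_s$ is therefore
$$\frac{|\mathcal H|}{|\mathcal G|}\,W(\Omega)\sum_{\sigma\text{ moving }s\text{ elements}}\mathbb P[\sigma\omega=\omega]. \tag{3}$$
For $s=0$ the sum equals $1$. The next three lemmas bound it for large $s$.

**Lemma 3.** *For every multiset $F$ of links,*
$$\mathbb P[\text{the kernel contains }F]\le\prod_{e\in F}\frac{C}{M_{\kappa(e)}},$$
*where $\kappa(e)$ is the kind at either end of $e$.*

*Proof.* Write $P(F)$ for this probability. Let $e=\{(u,\kappa),(x,\bar\kappa)\}$, and let $j$ be the number of links in $F$ with an end of kind $\kappa$. If $j\ge M_\kappa$, then $P(F+e)=0$. Otherwise we claim that
$$P(F+e)\le\frac{C}{M_\kappa-j}\,P(F). \tag{4}$$

Take a representative of an orbit whose kernel contains $F+e$, and assign distinct threads to these links. Let the thread of $e$ start with the dart $(u,v)$ of kind $\kappa$. Choose an unassigned thread that starts with a dart $(u',v')$ of kind $\kappa$ and ends at some $x'$. Require that $u'$ and $x'$ differ from $x$ and have core distance at least four from $u$. Since core degrees are bounded, at least $M_\kappa-j-C_1$ threads qualify, for a constant $C_1$.

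The vertices $u,v,u',v'$ are distinct. The pairs $(u,v)$ and $(u',v')$ have the same color $c$, say from cell $a$ to cell $b$. The core is an induced subgraph, so $(u,v')$ and $(u',v)$ are not edges, and both have color $f_{ab}$. Exchange $c$ and $f_{ab}$ on these four pairs. Every element keeps all its color degrees, so the result is a model of the same weight.

The vertex set of the core is unchanged: its vertices keep their degrees within it, and the other vertices can be deleted in the same order as before. The two threads now join $u$ to $x'$ and $u'$ to $x$, with the same kinds. Hence the frame is unchanged and the new kernel contains $F$.

Among the links with no end at $u$ or $x$, exactly one copy of the chosen thread's link has disappeared. At most $d$ threads share a link, so we reach at least $(M_\kappa-j-C_1)/d$ different orbits. Conversely, the reverse exchange is determined by one dart at $u$ and one at $x$, and it commutes with $\mathcal H$. Each orbit is thus reached from at most $d^2$ orbits. Double counting gives
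$$(M_\kappa-j-C_1)\,P(F+e)\le d^3P(F).$$
Adding $C_1P(F+e)\le C_1P(F)$ proves (4).

The lemma follows by adding links one at a time, since $M(M-1)\cdots(M-k+1)\ge(M/3)^k$ for $k\le M$. ∎

**Lemma 4.** *Let $\rho$ range over the sort-preserving permutations of the branch vertices that move exactly $r$ of them. Then*
$$\sum_\rho\mathbb P[\text{the kernel is }\rho\text{-invariant}]\le C^r\,r^{-r/4}.$$

*Proof.* Assume $r>0$. Let there be $\nu_t$ branch vertices of sort $t$. Suppose $\rho$ moves $r_t$ of them in $q_t$ cycles, and put $q=\sum_t q_t$. In this proof a cycle means a cycle of $\rho$ of length at least two. For each cycle $\gamma$, let $\ell_\gamma$ be its length and fix a vertex $u_\gamma$ on it.

In an invariant kernel, the multiset $F$ of links with a moved end is a sum of $\rho$-orbits of links, possibly with repetitions. Call such an orbit *internal* if both ends lie on one cycle, *crossing* if they lie on two cycles, and *outer* if one end is fixed.

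For each orbit in the sum and each cycle $\gamma$ it meets, record one *port* $(\gamma,\kappa)$, where $(u_\gamma,\kappa)$ is an end of a link in the orbit. The ports at $\gamma$ correspond to distinct darts at $u_\gamma$. So there are at most $C^q$ choices for the ports and their division into the three cases. After that, $F$ is determined by the following choices.

1. The fixed end of each outer orbit. There are at most $2M_\kappa$ choices for a port of kind $\kappa$.
2. A pairing of the crossing ports that matches kind $\kappa$ with kind $\bar\kappa$. Let $p_\kappa\le\min(dq,2M_\kappa)$ be the number of crossing ports of kind $\kappa$. There are at most $\prod_\kappa p_\kappa^{p_\kappa/2}$ pairings.
3. For each internal or crossing orbit, the position of the second end on its cycle. There are at most $\prod_\gamma\ell_\gamma^d\le2^{dr}$ choices in all.

Lemma 3 bounds the probability of each possible $F$ by $C^r$ times a factor $M_\kappa^{-1/2}$ for each end of each link. The ends at moved vertices are exactly their darts. An outer orbit has at least two links, so its fixed ends supply a further factor of at most $M_\kappa^{-1}$. This cancels choice 1 up to a factor $2$. Consequently
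$$\mathbb P[\text{invariant}]\le C^r\prod_\gamma\ \prod_{\text{darts at }u_\gamma}M_\kappa^{-\ell_\gamma/2}\min(q,M_\kappa)^{1/2},$$
where $\kappa$ is the kind of the dart.

If $u_\gamma$ has sort $t$, it has at least three darts, and $M_\kappa\ge\nu_t/2$ for each. For two of them, bound the minimum by $q$. For a third, the factor is at most $M_\kappa^{-(\ell_\gamma-1)/2}\le M_\kappa^{-\ell_\gamma/4}$. Any remaining factor is at most $1$. Thus
$$\mathbb P[\text{invariant}]\le C^r q^q\prod_t\nu_t^{-5r_t/4}.$$

Writing the cycles of each sort one after another shows that at most $\prod_t(2\nu_t)^{r_t}/q_t!$ permutations have the given parameters. Also $q^q\le3^qq!\le(3T)^q\prod_tq_t!$. The sum over these permutations is therefore at most
$$C^r\prod_t\nu_t^{-r_t/4}\le C^r\prod_tr_t^{-r_t/4}\le C^r(r/T)^{-r/4},$$
where the last step is convexity. Finally, there are at most $(r+1)^{2T}\le C^r$ choices of parameters. ∎

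**Lemma 5.** *If $A$ is large enough, the following holds. Let $\sigma$ move $f$ elements of flexible cells, and let $\rho$ be its restriction to the branch vertices. Then*
$$\mathbb P[\sigma\omega=\omega]\le n^{C-2f}\ \mathbb P[\text{the kernel is }\rho\text{-invariant}].$$

*Proof.* An orbit fixed by $\sigma$ has a $\rho$-invariant kernel. This settles the case $f<12pD$.

Otherwise, some flexible cell $a$ contains $f_a\ge f/p$ moved elements. Choose a set $X$ of $\lfloor f_a/3\rfloor$ of them with $\sigma X\cap X=\emptyset$, by taking nonconsecutive elements on each cycle. Choose a large cell $b$ with $|F_{ab}|\ge2$, and put $Y=b\setminus(X\cup\sigma^{-1}X)$. Then $X,Y\subseteq B$, and
$$|X|\ge\max\{4D,\ f/(6p)\},\qquad |Y|\ge\lambda/3\ge4D.$$

For each orbit $\omega$ fixed by $\sigma$, choose a representative and mark it by Lemma 2. The number of unmarked pairs in $X\times Y$ is at least
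$$|X||Y|-D(|X|+|Y|)\ge|X||Y|/2\ge f\lambda/(36p).$$
Recolor these pairs from $F_{ab}$ in all possible ways. The results are models with the same frame and kernel.

There is a constant $\varepsilon>0$, independent of $A$, such that the total weight of $F_{ab}$ is at least $1+\varepsilon$ times the weight of any member. The results thus have total weight at least $(1+\varepsilon)^{f\lambda/(36p)}W(\omega)$. For large $A$ this is at least $n^{2f}W(\omega)$.

It remains to check that all results lie in different $\mathcal H$-orbits. Two results from the same $\omega$ differ on a pair inside $B$, which $\mathcal H$ fixes. Moreover, $\omega$ can be recovered from any of its results. Indeed, $\sigma\omega=\omega$ implies that $\sigma$ preserves the original colors inside $B$. For $(x,y)\in X\times Y$, neither $\sigma x$ nor $\sigma y$ lies in $X$, so $(\sigma x,\sigma y)$ was not recolored. Copying its color to $(x,y)$ restores the representative, and this operation commutes with $\mathcal H$. ∎

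**Lemma 6.** *Let $s_0=16p\lambda$. There is a constant integer $C_0$ such that $Z_s\le C_0^s\,s^{-s/6}Z_0$ for $s_0\le s\le n$.*

*Proof.* It suffices to bound the sum in (3) for each frame. Let $\sigma$ move $f$ elements of flexible cells and $r$ branch vertices. The small cells have at most $p\lambda\le s/16$ elements, so $15s/16\le f+r\le s$.

There are at most $(p\lambda)!\le s^{s/16}$ choices for $\sigma$ on the small cells and at most $n^f$ on the flexible cells. By Lemmas 4 and 5, the sum is at most
$$s^{s/16}\,n^C\sum_{f,r}n^{-f}C^r\,r^{-r/4}.$$
Now $n\le2^s$, $n^{-f}\le s^{-f/4}$ and $r^{-r}\le3^ss^{-r}$. The sum is therefore at most $C^ss^{s/16-15s/64}\le C^ss^{-s/6}$. ∎

#### 3.4.2 Domain Recursion over Cycles

**Lemma 7.** *The number $Z_s$ can be computed in time $2^{O(s)}n^{O(1)}$. If $Z_s>0$, then within the same expected time one can draw a model that lies in each $\mathcal G$-orbit $O$ with probability $Z_s(O)/Z_s$.*

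*Proof.* Enumerate the number $l_a$ of loose elements in each inert cell, and fix a set $B\supseteq\Delta\setminus V_0$ that leaves these numbers outside it. Enumerate the cycle types, cell by cell, of permutations in $\mathcal G$ that move exactly $s$ elements, all in $B$. Fix a representative $\sigma$ of each type. There are $2^{O(s)}n^{O(1)}$ cases.

Let $\zeta$ be the order of the centralizer of $\sigma$ among the permutations in $\mathcal G$ supported on $B$. It is the product of $\ell^{j}j!$ over anonymous cells and lengths $\ell$, where $j$ counts the $\ell$-cycles of $\sigma$ in that cell's part of $B$. By symmetry, the case contributes
$$\frac1{\zeta\prod_al_a!}\ \sum_{h\in\mathcal H}\ \sum_{\mu:\ \sigma h\mu=\mu,\ B(\mu)=B}W(\mu) \tag{5}$$
to $Z_s$, where $\mathcal H$ is again the pointwise stabilizer of $B$.

*Step 1: making the backbone condition local.* Prune $G_0$ in rounds, deleting all vertices of degree at most one in each round. The *rank* $r(v)\in\{1,\dots,n,\infty\}$ is the round in which $v$ is deleted. With $\infty-1=\infty$, ranks satisfy two conditions in $G_0$:

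- if $r(v)<\infty$, at most one neighbor of $v$ has rank at least $r(v)$;
- if $r(v)>1$, at least two neighbors of $v$ have rank at least $r(v)-1$.

These conditions determine the ranks. They imply that $\{r>j\}$ consists of those vertices of $\{r\ge j\}$ with at least two neighbors in $\{r\ge j\}$. We may therefore sum over all rank functions satisfying them without overcounting. Ranks are constant on the cycles of $\sigma h$.

The condition $B(\mu)=B$ now has two parts. Elements of $B\cap V_0$ have rank $\infty$ and at least three neighbors of rank $\infty$. Loose elements of rank $\infty$ have exactly two such neighbors.

The *counters* of $v$ are its color degrees and, for $v\in V_0$, the two neighbor counts in the rank conditions. Call $v$ *satisfied* if (1) and all the conditions of this step hold at $v$. Given its cell, rank and membership in $B$, this depends only on its counters truncated at $K$.

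*Step 2: coloring pairs of cycles.* The pairs between two cycles of lengths $\ell$ and $\ell'$ form $\gcd(\ell,\ell')$ orbits, each of size $\operatorname{lcm}(\ell,\ell')$. A *pattern* says how many of these orbits receive each color. There are polynomially many patterns. Given the ranks, a pattern determines the counter increments on both cycles. Its weight is a multinomial coefficient times the product of the pair weights.

Pairs inside one cycle are treated similarly. For $1\le j<\ell/2$, the $\ell$ pairs at offset $j$ form one orbit, and color $c$ adds one to both $\deg_c$ and $\deg_{\bar c}$. For even $\ell$, the $\ell/2$ opposite pairs require $c=\bar c$ and add one to $\deg_c$.

*Step 3: the backbone.* A *state* records the truncated counters of each nontrivial cycle of $\sigma$. It also records how many fixed elements of $B$ have each cell and each truncated counter vector. There are $2^{O(s)}n^{O(1)}$ states.

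Suppose we add one cycle, coloring its internal pairs and its pairs with the backbone elements already present. The total weight of the ways to reach a given state, with given counters on the new cycle, depends only on the old state. We compute it by dynamic programming. Treat the nontrivial cycles of $\sigma$ one at a time, choosing a pattern for each. Then, for each of the boundedly many groups of fixed elements, choose how many members receive each color.

Inserting the cycles and fixed points of $\sigma$ in this way gives a row vector $\mathbf{in}$, indexed by states, which sums all invariant colorings inside $B$. Let the column vector $\mathbf{out}$ indicate the states in which all of $B$ is satisfied.

A loose cycle has a *label* $\xi=(a,\ell,r)$, giving its cell, length and rank. Let $T_\xi(\mathbf v)$ be the state transition matrix for coloring its internal pairs and its pairs with $B$, so that its own exact counters receive $\mathbf v$. These matrices commute. Their product in either order sums the same joint colorings, because truncated addition is commutative and associative.

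*Step 4: the loose cycles.* Call two loose cycles *adjacent* if an edge joins them. Suppose all elements are satisfied. A cycle of finite rank is then adjacent to at most one cycle of at least its rank. A cycle of rank $\infty$ is adjacent to at most two of rank $\infty$. Hence the core of this adjacency graph contains only cycles of rank $\infty$ and has maximum degree at most two. So every component is a tree or has exactly one circuit.

All pairs between nonadjacent loose cycles have the forced colors $f_{ab}$, and we leave them implicit. To account for their weight, take out a factor $W(f_{ab})$ for every pair of loose elements, and divide the weight of each explicitly colored loose pair by its factor. The total factor depends only on the numbers $l_a$.

The number of implicit pairs at a loose element follows from its explicit color degrees and the cell sizes. Thus satisfaction is a computable function $\mathrm{sat}_\xi(\mathbf u)\in\{0,1\}$ of its explicit counters $\mathbf u$.

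We use exponential generating functions with matrix coefficients. The variable $t$ marks loose cycles and $z_a$ marks loose elements of cell $a$. Let $L$ range over patterns with at least one edge between an ordered pair of cycles with given labels. Write $\theta(L)$ for its adjusted weight, and $L^-,L^+$ for its increments at the first and second cycle.

Let $R_\xi(\mathbf u)$ count rooted trees whose root has label $\xi=(a,\ell,r)$ and receives counters $\mathbf u$ from loose cycles outside the tree. Decomposing at the root gives
$$R_\xi(\mathbf u)=\frac{tz_a^\ell}{\ell}\sum_{\mathbf v,\mathbf v'}\mathrm{sat}_\xi(\mathbf u+\mathbf v+\mathbf v')\,T_\xi(\mathbf v)\,[\mathbf y^{\mathbf v'}]\exp\Bigl(\sum_{\xi'}\sum_{L:\,\xi\to\xi'}\theta(L)\,\mathbf y^{L^-}R_{\xi'}(L^+)\Bigr).$$
Unrooted trees and components with one circuit are counted by
$$Q_0=\sum_{k\ge1}\frac{t^k}{k}\,[t^k]\sum_\xi R_\xi(\mathbf 0),\qquad Q_1=\sum_{j\ge3}\frac1{2j}\sum\ \prod_{i\in\mathbb Z_j}\theta(L_i)\,R_{\xi_i}(L_{i-1}^++L_i^-).$$
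The inner sum in $Q_1$ is over closed sequences of labels $\xi_i$ and patterns $L_i:\xi_i\to\xi_{i+1}$.

A permutation of the loose elements with cycle lengths $\ell_1,\dots,\ell_k$ can be written as an ordered list of rooted cycles in $k!\prod_i\ell_i$ ways. A list of cells and lengths can be filled with the loose elements in $\prod_al_a!$ ways. Hence (5) equals the factor taken out above times
$$\frac1\zeta\,\Bigl[\prod_az_a^{l_a}\Bigr]\ \mathbf{in}\cdot\exp(Q_0+Q_1)\big|_{t=1}\cdot\mathbf{out}.$$

*Step 5: evaluation and sampling.* There are boundedly many variables and counters, and each can be cut off above $n$. There are polynomially many labels and patterns. The factor $t$ allows the coefficients of $R$ to be computed by induction. The sum in $Q_1$ is computed by remembering the first and the current pattern, with their labels. All numbers are nonnegative rationals of polynomial bit length. This proves the time bound.

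The computation uses only sums and products of nonnegative numbers. To sample, trace it backwards, choosing each summand in proportion to its value, as in the recursive method [14]. This selects a case, the adjacency graph with its labels and patterns, and a sequence of state transitions. Realize the transitions in order, making every choice counted by a multinomial coefficient uniformly at random. Finally, fill the loose cycles with the loose elements of their cells in any order.

The factors $1/j!$, $1/k$ and $1/(2j)$ only average over presentations of the same graph, and the filling does not affect the $\mathcal G$-orbit. The terms that produce a model in $O$ therefore have total value $Z_s(O)$. ∎

#### 3.4.3 A Lifted Sampler for $\mathbf{FO}^2$

We now show the instance in the notation. For $0\le s\le|\Delta\setminus N|$, put
$$U_{I,s}=\begin{cases}Z_{I,s}&\text{if }s<s_0,\\ C_0^s\,s^{-\lfloor s/6\rfloor}\,Z_{I,0}&\text{if }s\ge s_0,\end{cases}\qquad U=\sum_{I,s}\alpha_IU_{I,s}.$$

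**Algorithm 1.**

1. Compute all $U_{I,s}$. If $U=0$, report that $Z=0$.
2. Choose $(I,s)$ with probability $\alpha_IU_{I,s}/U$.
3. Compute $Z_{I,s}$. With probability $1-Z_{I,s}/U_{I,s}$, return to line 2.
4. Draw a model by Lemma 7, apply a uniformly random permutation of $N$, and output the result.

**Lemma 8.** *On $d$-thin inputs, Algorithm 1 is a lifted sampler up to isomorphism.*

*Proof.* Lemma 6 gives $Z_{I,s}\le U_{I,s}$, so line 3 is well defined. By (2), $Z=\sum_{I,s}\alpha_IZ_{I,s}$. The series $\sum_sC_0^ss^{-\lfloor s/6\rfloor}$ converges, so $Z\le U\le CZ$. In particular, line 1 is correct.

By (2), one round draws a given orbit $O$ of instance $I$ with probability
$$\sum_s\frac{\alpha_IZ_{I,s}(O)}{U}=\frac{\alpha_IW(O)}{U}.$$
The permutation in line 4 spreads this mass evenly over the assignments of 1-types to $N$, whose number is a factor of $\alpha_I$. So one round outputs each class with probability equal to its full weight divided by $U$. The output distribution is therefore exact, and the expected number of rounds is $U/Z=O(1)$.

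Line 1 takes polynomial time because $s_0=O(\log n)$. A round chooses a given $s\ge s_0$ with probability at most $C_0^ss^{-\lfloor s/6\rfloor}$. By Lemma 7 its expected cost is at most
$$n^{O(1)}\Bigl(2^{O(s_0)}+\sum_{s\ge s_0}2^{O(s)}s^{-\lfloor s/6\rfloor}\Bigr)=n^{O(1)}.$$
All probabilities are rationals of polynomial bit length, so fair bits realize them with polynomial expected overhead. Wald's identity completes the proof. ∎

**Theorem 1.** *Every $\mathbf{FO}^2$ sentence with nonnegative rational weights has a lifted sampler up to isomorphism. The named elements and the unary cardinality constraint are part of the input.*

*Proof.* The counting graph has no edges, so every input is thin. Apply Lemmas 1 and 8. ∎

**Remark 1.** If $N=\Delta$, each class is a single model, only $s=0$ occurs, and nothing is rejected. With exact random draws as primitive operations, as in [1], the running time is then polynomial in the worst case.

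## 4 A Generalization to Counting Quantifiers

In [1], a constraint $\forall x\exists_{=k}y:P(x,y)$ is removed by splitting $P$ into $k$ auxiliary relations. Every labeled model has the same number of such splittings. The number of *nonisomorphic* splittings depends on the model, so that reduction does not preserve our distribution. Section 3 avoids it by treating counting quantifiers directly.

**Theorem 2.** *For every $\mathbf C^2$ sentence with nonnegative rational weights and every constant $d$, there is a lifted sampler up to isomorphism on the $d$-thin inputs.*

*Proof.* Lemma 1 preserves the counting graph and hence thinness. Apply Lemma 8. ∎

Every input with $N=\Delta$ is thin, so Theorem 2 includes labeled sampling for all of $\mathbf C^2$. The next corollary gives syntactic cases that allow any $N$.

**Corollary 1.** *Below, $\varphi$ and $\psi$ range over $\mathbf{FO}^2$ formulas. Let $\Gamma_0$ be a conjunction of $\mathbf{FO}^2$ sentences and constraints $\forall x\exists_{\ge k}y:\varphi(x,y)$ and $\exists_{=k}x:\psi(x)$. Then $\Gamma_0\land\Theta$ has a lifted sampler up to isomorphism in each of the following cases.*

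1. *$\Theta$ is a single constraint $\forall x\exists_{=1}y:\varphi(x,y)$.*
2. *$\Theta$ is a conjunction of any number of pairs $(\forall x\exists_{\le k}y:\varphi(x,y))\land(\forall y\exists_{\le k'}x:\varphi(x,y))$, where any $\le$ may be replaced by $=$.*

*Proof.* In a model, $\Gamma_0$ contributes no edges to the counting graph. In case 1 the graph has an orientation with out-degrees at most one, so its core is a disjoint union of circuits. In case 2 its maximum degree is at most the sum of all $k+k'$. Thus every input is $d$-thin for a constant $d$. ∎

This covers unlabeled functions, permutations and $k$-regular graphs, each combined with arbitrary further $\mathbf{FO}^2$ constraints and weights. In particular, it covers every sentence used in the experiments of [1].

**Corollary 2.** *In the setting of Theorem 1 or 2, given $0<\delta<1$, one can deterministically compute $Z'$ with $(1-\delta)Z\le Z'\le Z$ in time polynomial in $n$, the length of $\Upsilon$ and $1/\delta$.*

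*Proof.* For $s$ above a constant, $C_0^ss^{-s/6}\le2^{-s}$. Use Lemma 7 to sum $\alpha_IZ_{I,s}$ over all $I$ and all $s\le s_0+C+\log_2(1/\delta)$. By Lemma 6 the omitted terms total at most $\delta Z$. ∎

## 5 Conclusion and Future Work

Exact weighted sampling for $\mathbf{FO}^2$ takes expected polynomial time whether the domain is labeled, unlabeled or partly labeled. The same holds for $\mathbf C^2$ on thin inputs. As in [1], the degree of the polynomial depends on the sentence. The constants are large, and we make no claim of practical efficiency.

The main open problem is to remove thinness. It is used only to bound the automorphisms of the kernel, and it already fails for two unconstrained functions. Vertices of unbounded core degree appear to require a different backbone. Cardinality constraints on binary predicates also remain open in the unlabeled setting.
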